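# Donsker's theorem with relative error weights under η-weak dependence: the critical logarithm and the critical power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative error kernel estimator is built from empirical processes of a real covariate $X$, weighted by negative powers of the response $Y$. We determine how much η-weak dependence such processes tolerate when $X$ and $Y$ have bounded marginal densities and the weight $w(Y)$ is nonnegative and nonincreasing. For bounded weights, which include the ordinary empirical process, the rate $\eta_k=O(k^{-1}(\ln k)^{-b})$ guarantees Donsker's theorem if and only if $b>2$. In particular, summable coefficients are not enough. For singular weights with tails $O(t^{-p})$, $p>2$, the rate $\eta_k=O(k^{-a})$ guarantees it if and only if $a>p/(p-2)$. No joint density, causal representation or continuity of the weight is required.

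2020 *Mathematics Subject Classification.* Primary 60F17; Secondary 62G08, 62G30.

*Key words and phrases.* Donsker's theorem, η-dependence, marked empirical process, relative error regression.

## 1. Introduction

For a positive response $Y$, the predictor with the least mean squared relative error given $X=x$ is

$$r(x)=\frac{E(Y^{-1}\mid X=x)}{E(Y^{-2}\mid X=x)},\tag{1.1}$$

see [14]. [11] estimated it by a ratio of two kernel sums, and Djeniba, Leulmi and Mezhoud [5] studied that ratio under the η-weak dependence of [6], with a geometric rate. The fluctuations of both sums are governed by

$$\mathbb G_n^w(x)=\frac1{\sqrt n}\sum_{t=1}^n\Big(w(Y_t)1_{\{X_t\le x\}}-E\big[w(Y_t)1_{\{X_t\le x\}}\big]\Big),\tag{1.2}$$

with $w(y)=y^{-l}$, $l=1,2$. However, η-dependence only controls bounded Lipschitz functions. These weights are singular at zero, and the truncated weights used in [5] have a jump, as does the indicator in (1.2). We ask what jumps and singularities really cost.

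For $w\equiv1$ the question has a long history. The standard sufficient condition for Donsker's theorem under η-dependence is $\eta_k=O(k^{-a})$ with $a>15/2$, see [6] and [8, Theorem 4.2]. Smaller exponents are known under causal assumptions. [15] needs $a>2+2\sqrt2$, and the theorem of [3] needs $a>2$ once it is translated into an $L^1$ coupling rate; see also [9]. Under strong mixing, $a>1$ suffices [16, Theorem 7.2], and summable coefficients give the central limit theorem for every bounded function [7]. Recently, [4] treated unbounded classes under geometric strong mixing.

Our contribution is to find two exact thresholds, for nonincreasing weights and bounded marginal densities.

- For bounded weights, the boundary lies within the critical power $k^{-1}$, at $k^{-1}(\ln k)^{-2}$. At that summable rate even $\mathbb G^w_n(0)$ may fail to be tight. A jump therefore has a cost under η-dependence that it does not have under strong mixing.
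- For weights with tails $O(t^{-p})$, the boundary is $k^{-p/(p-2)}$, as under strong mixing. On the scale of powers, the steepness of the singularity costs nothing.

Sharpness refers to these two scales of rates. We do not give a criterion for arbitrary sequences $(\eta_k)$.

Indicators are smoothed as in [6], but the radius depends on the size of the deviation under study. To lose no power of the logarithm, we also locate the time scale on which a large sum is concentrated, control only downward oscillations, and show that dependence cannot be strong on many disjoint intervals at once. We borrow the use of minima of increments from [1], the squaring of tails from [10], Cantor blocks from [13], and Riesz products from proofs of Grothendieck's inequality [2].

Section 2 gives the definitions and elementary tools. Section 3 proves the two limit theorems, and Section 4 shows that they are sharp. The covariance estimates are in the Appendix, which uses only Section 2.

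## 2. Definition and estimation

A stationary sequence $Z_t=(X_t,Y_t)$ is η-weakly dependent if, for a nonincreasing sequence $\eta_k\to0$,

$$|Cov(F(Z_{s_1},..,Z_{s_u}),G(Z_{t_1},..,Z_{t_v}))|\le\big(u\|G\|_\infty Lip\,F+v\|F\|_\infty Lip\,G\big)\eta_k\tag{2.1}$$

whenever $s_1\le\dots\le s_u\le s_u+k\le t_1\le\dots\le t_v$ and $F,G$ are bounded and Lipschitz. Lipschitz constants and distances refer to the $\ell^1$ norm. We may take $\eta_k>0$.

The estimator of (1.1) is $\widehat r=\widehat r_1/\widehat r_2$, where

$$\widehat r_l(x)=\frac1{nh_n}\sum_{t=1}^nY_t^{-l}K\Big(\frac{x-X_t}{h_n}\Big)$$

and $K$ is a compactly supported Lipschitz density. Write $\mathbb G_{n,l}$ for (1.2) with $w(y)=y^{-l}$. Integration by parts gives

$$\widehat r_l(x)-E\widehat r_l(x)=\frac1{\sqrt n\,h_n}\int\big[\mathbb G_{n,l}(x-h_nz)-\mathbb G_{n,l}(x)\big]K'(z)\,dz.\tag{2.2}$$

**Conventions.** When $X_0$ and $Y_0$ have bounded densities, their distribution functions are Lipschitz. Applying them to the data multiplies $\eta_k$ by a constant and keeps the weight nonincreasing. In the proofs of the limit theorems we therefore take both marginals uniform on $(0,1)$.

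Put $Pf=Ef(Z_0)$, $S_I(f)=\sum_{t\in I}(f(Z_t)-Pf)$ and $S_n=S_{\{1,..,n\}}$. The letters $\ell,L$ range over $1,2,4,\dots$, and

$$j_L=2+\log_2L,\qquad e_L=L\eta_L.$$

Constants $C,c>0$ may change from line to line. By the binary expansion of $n$, a bound $C\sqrt L$ on a norm of $S_L$ for all $L$ gives the bound $4C\sqrt n$ for $S_n$.

**Smoothing.** Let $\mathcal W$ be the set of nonincreasing functions from $\mathbb R$ to $[0,1]$, and $\mathcal M$ the set of products $(v\otimes w)(x,y)=v(x)w(y)$ with $v,w\in\mathcal W$. For $\delta\ne0$ put

$$v^\delta(x)=\int_0^1v(x-\delta s)\,ds,\qquad (v\otimes w)^\delta=v^\delta\otimes w^\delta.$$

If $f\in\mathcal M$ and $\delta>0$, then $f^{\pm\delta}\in\mathcal M$ are $1/\delta$-Lipschitz, $f^{-\delta}\le f\le f^\delta$ and $P|f^{\pm\delta}-f|\le\delta$. Hence

$$S_I(f^{-\delta})-|I|\delta\le S_I(f)\le S_I(f^\delta)+|I|\delta.\tag{2.3}$$

For disjoint intervals $J_i$ and $w_i\in\mathcal W$, the functions $g_i=1_{J_i}^\delta\otimes w_i^{\pm\delta}$ satisfy

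$$\sum_ig_i\le1,\qquad\sum_i|g_i(z)-g_i(z')|\le\frac2\delta\|z-z'\|_1,\qquad P|g_i-1_{J_i}\otimes w_i|\le2\delta.\tag{2.4}$$

**Pairs.** A *block* is a set $\{kL+1,\dots,(k+1)L\}$. Its parent is the block of length $2L$ containing it. Two blocks of length $L$ form a *pair* if they are not adjacent but their parents are. Each block has three partners, and up to translation and order there are two pairs of each length. For functions $F,G$ of the data on the two blocks of a pair, (2.1) gives

$$|Cov(F,G)|\le e_L\big(\|G\|_\infty Lip\,F+\|F\|_\infty Lip\,G\big).\tag{2.5}$$

Let $\mathcal E,\mathcal E'$ be sets of data configurations on the two blocks, and write $\mathcal E^d$ for the open $d$-neighbourhood. Taking $F=(1-\mathrm{dist}(\cdot,\mathcal E)/d)_+$, and $G$ likewise, we get

$$\mathbb P(\mathcal E\cap\mathcal E')\le\mathbb P(\mathcal E^d)\,\mathbb P(\mathcal E'^d)+2e_L/d.\tag{2.6}$$

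Two times at distance at least 2 lie in the two blocks of exactly one pair. Let $\Gamma_\ell(f)$ be the maximum of $|ES_I(f)S_{I'}(f)|/\ell$ over pairs of length $\ell$. Then, for $|f|\le1$,

$$\frac{ES_L(f)^2}L\le3P|f|+3\sum_{\ell<L}\Gamma_\ell(f),\qquad\Gamma_\ell(f)\le\frac{ES_\ell(f)^2}\ell\le\ell P|f|.\tag{2.7}$$

Finally, let $D_I\ge0$ be subadditive in the set of times $I$. Let $\Delta_\ell$ be the maximum of $D_I\wedge D_{I'}$ over the pairs of length $\ell$ in $\{1,..,L\}$. Then

$$D_{\{1,..,L\}}\le2\max_tD_{\{t\}}+2\sum_{\ell\le L/4}\Delta_\ell.\tag{2.8}$$

Indeed, split two adjacent blocks of length $2\ell$ into four blocks. The two outer ones form a pair; discard the one with smaller $D$. The outer ones among the remaining three also form a pair; discard again. Two adjacent blocks of length $\ell$ remain, and we iterate.

## 3. Main results

### 3.1. Bounded weights

We make the following assumptions.

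- $(H_1)$ $(X_t,Y_t)$ is stationary and η-weakly dependent with values in $\mathbb R\times(0,\infty)$, and each of $X_0,Y_0$ has a bounded density.
- $(H_2)$ The weight $w$ is nonnegative, nonincreasing and bounded.
- $(H_3)$ $\eta_k=O(k^{-1}(\ln k)^{-b})$ for some $b>2$.

Hypothesis $(H_1)$ concerns only the two marginal laws. It covers the Bernoulli shift simulated in [5], which has no joint densities. The ordinary empirical process is the case $w\equiv1$, $Y_t=1+F_X(X_t)$. For a fixed level $B$, the truncated weight $y^{-l}1_{\{y^{-l}\le B\}}$ is a difference of two weights satisfying $(H_2)$. In $(H_3)$ we may suppose $b\le3$, and we have $e_L\le Cj_L^{-b}$.

**Theorem 3.1.** *Under $(H_1)$–$(H_3)$, $\mathbb G_n^w$ converges in law in $\ell^\infty(\mathbb R)$ to a centered Gaussian process with uniformly continuous paths and covariance $\lim_nCov(\mathbb G_n^w(x),\mathbb G_n^w(x'))$. The convergence is joint for finitely many weights.*

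The proof rests on one decomposition and four lemmas. Fix $\mu\in(0,1]$, and let $\mathcal W_\mu$ consist of the $w\in\mathcal W$ vanishing on $(\mu,\infty)$. Theorem 3.1 needs only $\mu=1$, and no constant below depends on $\mu$. Intervals have the form $(x,x']\subset(0,1]$ and may be empty. Write $S_I(J,w)=S_I(1_J\otimes w)$ and

$$\sigma(J)=\sup_{L,\ w\in\mathcal W_\mu}\frac{\|S_L(J,w)\|_2}{\sqrt L},\qquad D_I(J,w)=\sup_{J'\subset J}\big(-S_I(J',w)\big).$$

The downward oscillation $D_I(J,w)$ lies between $0$ and $|I|(|J|\wedge\mu)$. It is subadditive in $I$ and nondecreasing in $J$. It grows by at most $|I|h$ when $J$ is lengthened by $h$. If $J$ is cut into intervals $J_k$, and $J'\subset J$, then

$$\begin{aligned}D_I(J,w)&\le\sum_k|S_I(J_k,w)|+2\max_kD_I(J_k,w),\\ |S_I(J',w)|&\le|S_I(J,w)|+2D_I(J,w).\end{aligned}\tag{3.1}$$

The lemmas of this subsection assume $(H_1)$ and $(H_3)$.

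**Lemma 3.2.** *For $f$ in the linear span of $\mathcal M$, $ES_n(f)^2/n$ has a limit, and $S_n(f)/\sqrt n$ converges to the centered normal law with that variance.*

*Proof.* For $f\in\mathcal M$, Lemma 5.2 gives $\sup_n\|S_n(f-f^\delta)\|_2/\sqrt n\to0$ as $\delta\to0$. So we may assume that $f$ is bounded and Lipschitz. Its covariances are then absolutely summable. Thus $ES_n(f)^2/n$ converges, and $ES_B(f)^2\le C|B|$ for every finite set $B$.

Fix a large integer $N$. From a run of $m>3N$ consecutive times, remove $\lceil m(\ln m)^{-b/2}\rceil$ central points, or one more, so as to leave two runs of equal length. Start from $\{1,..,n\}$ and repeat until the common length lies in $[N,3N]$. The fraction of points removed is at most $\varepsilon_N=C(\ln N)^{1-b/2}$.

Let $U,V$ be the sums over the finally surviving points in the two halves of a run of length $m$. Applying (2.1) to the real and imaginary parts of $e^{\mathrm itU/\sqrt n}-1$ and $e^{\mathrm itV/\sqrt n}-1$ bounds their covariance by $Ct^2(m/n)(\ln m)^{-b/2}$. Each stage has at most $n/m$ runs. Hence the characteristic function of the normalized surviving sum is within $Ct^2\varepsilon_N$ of the one obtained by making the final runs independent. The classical central limit theorem applies to the latter. Let $n\to\infty$ and then $N\to\infty$. □

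**Lemma 3.3.** *There are numbers $0\le\theta_L(J)\le C\min(e_L,L\mu^2)$ such that, for every pair of length $L$, $w\in\mathcal W_\mu$ and $u>0$,*

$$\mathbb P\big(D_I(J,w)\wedge D_{I'}(J,w)>u\big)\le\sup_{w'\in\mathcal W_\mu}\mathbb P\big(D_L(J,w')>u/8\big)^2+\frac{4\theta_L(J)L}{u^2}.\tag{3.2}$$

*Moreover, $\tau(J)=|J|\wedge\mu+\sum_L\sqrt{\theta_L(J)}$ satisfies $\sum_{i\le m}\tau(J_i)\le Cm^{1-c}$ for any $m$ disjoint intervals.*

*Proof.* Let $\delta=u/(4L)$. For $J'=(x,x']$ put $J'_-=(x,x'-\delta]$, and define

$$\widetilde D_I=\sup_{J'\subset J}\big(-S_I(1^\delta_{J'_-}\otimes w^{-\delta})\big).$$

The function $1^\delta_{J'_-}$ is an average of indicators of subintervals of $J'$. Also, $1^\delta_{J'_-}\otimes w^{-\delta}\le1_{J'}\otimes w$, and their means differ by at most $2\delta$. Therefore

$$D_I(J,w)-u/2\le\widetilde D_I\le D_I(J,w^{-\delta}),$$

and $w^{-\delta}\in\mathcal W_\mu$. It follows that $F_I=1\wedge(4\widetilde D_I/u-1)_+$ satisfies

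$$1\{D_I(J,w)>u\}\le F_I\le1\{D_I(J,w^{-\delta})>u/4\}.$$

By (2.4), the functions $F_I$ attached to disjoint intervals, with arbitrary weights, meet the hypothesis of Lemma 5.3 with $\Lambda=32L/u^2$.

Define $\theta_L(J)$ as the supremum of $u^2|Cov(F_I,F_{I'})|/L$ over pairs, weights and levels $u=2^k\le L\mu$, $k\in\mathbb Z$. Its upper bound follows from (2.5) and $|Cov|\le1$. Rounding $u$ down gives (3.2), whose left side vanishes for $u\ge L\mu$.

Now take $m$ disjoint intervals. Levels below $\sqrt L/m$ contribute at most $m^{-2}$ to $\theta_L$. There are at most $j_L+\log_2m$ other levels, and by Lemma 5.3 each contributes at most $Cm^{-1/3}e_L$ on average over $i$. So $m^{-1}\sum_i\theta_L(J_i)\le Cm^{-1/4}$, and

$$\frac1m\sum_i\tau(J_i)\le\frac1m+C\sum_L\min\big(m^{-1/8},j_L^{-b/2}\big)\le Cm^{-c}.\qquad□$$

Fix a maximal length $L^*$, on which no constant will depend, and set

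$$\Omega(J)=\sup_{L\le L^*,\ w\in\mathcal W_\mu}\|D_L(J,w)\|_{3/2}/\sqrt L.$$

**Lemma 3.4.** *Let either $\tau_L=\tau(J)$ for all $L$, or $\tau_L=j_L^{1-b/2}$ for all $L$. For $q<\infty$, $L\le L^*$ and $w\in\mathcal W_\mu$, there are variables $\xi,\xi'\ge0$ with*

$$D_L(J,w)\le\sqrt L\,(\xi+\xi'),\qquad\|\xi\|_q\le C_q\Omega(J),\qquad\|\xi'\|_{3/2}\le C_q\tau_L.$$

*Proof.* For $q=3/2$ take $\xi'=0$. We pass from $q\ge3/2$ to $3q/2$, using (2.8). Put $\rho=(\ell/L)^{1/6}$. There are at most $3L/\ell$ pairs of length $\ell$, so (3.2), the induction hypothesis and Markov's inequality give

$$\mathbb P(\Delta_\ell\ge t\sqrt L)\le C\Big[\Big(\frac{\rho\,\Omega(J)}t\Big)^{2q}+\Big(\frac{\rho\,\tau_\ell}t\Big)^3+\frac{\theta_\ell(J)}{t^2}\Big].$$

Let $\zeta$ be the left side evaluated at $t=\Delta_\ell/\sqrt L$. Then $\mathbb P(\zeta\le x)\le x$, and

$$\Delta_\ell/\sqrt L\le C\rho\,\Omega(J)\,\zeta^{-1/(2q)}+C\big(\rho\,\tau_\ell+\sqrt{\theta_\ell(J)}\big)\zeta^{-1/2}.$$

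Since $E\zeta^{-3/4}\le4$, we can sum the first terms over $\ell$ in the norm of order $3q/2$, and the second terms in the norm of order $3/2$. The singleton term of (2.8) is at most $2(|J|\wedge\mu)$. This proves the claim for $\tau_L=\tau(J)$.

For the other choice, use $\Delta_\ell\le\ell$ when $\ell\le L^{1/4}$. For the remaining lengths, $\tau_\ell\le C\tau_L$ and $\sum_\ell\sqrt{\theta_\ell(J)}\le Cj_L^{1-b/2}$. □

By Lemmas 3.3 and 5.4, we can fix $c_0\in(0,1)$ such that any $m$ disjoint intervals satisfy

$$\sum_{i\le m}\big(\sigma(J_i)+\tau(J_i)\big)\le Cm^{1-c_0}.\tag{3.3}$$

In particular $\varepsilon(\mu)=\sup_J(\sigma(J)+\tau(J))\le C$.

**Lemma 3.5.** *Let $0<\vartheta\le1$. For every $m$, there is a partition of $(0,1]$ into at most $m$ intervals, each with $\Omega(J)\le C_\vartheta\,\varepsilon(\mu)^{1-\vartheta}m^{-c_0\vartheta}$. Consequently, for all $n$ and $w\in\mathcal W_\mu$,*

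$$E\sup_x|\mathbb G_n^w(x)|\le C_\vartheta\,\varepsilon(\mu)^{1-\vartheta}.\tag{3.4}$$

*Proof.* The function $\Omega$ is continuous in the endpoints. Let $\kappa(m)$ be the minimum of $\max_J\Omega(J)$ over partitions into at most $m$ intervals. Since $\kappa(m)\le\sqrt{L^*}/m$, the number $B=\sup_mm^{c_0\vartheta}\kappa(m)$ is finite.

Let $0<y<\kappa(m)$. Cutting from left to right, we find $m$ disjoint intervals $J_i$ with $\Omega(J_i)=y$; otherwise we would have $\kappa(m)\le y$. Intersect them with an optimal partition for $\kappa(Nm)$, where $N$ is an integer to be chosen. This produces at most $2Nm$ pieces, so at least half of the $J_i$ have at most $4N$ pieces. By (3.3), for one of these $J_i$ the sum of $\sigma+\tau$ over its pieces is at most $CN\min(m^{-c_0},\varepsilon(\mu))$.

Apply (3.1) to this interval, and Lemma 3.4 with $\tau_L=\tau(\cdot)$ to each piece. Letting $y\uparrow\kappa(m)$, we obtain

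$$\kappa(m)\le C_qN^{1/q}\kappa(Nm)+C_qN\varepsilon(\mu)^{1-\vartheta}m^{-c_0\vartheta}.$$

Thus $B\le C_qN^{1/q-c_0\vartheta}B+C_qN\varepsilon(\mu)^{1-\vartheta}$. Take $q=2/(c_0\vartheta)$, and then $N$ so large that the coefficient of $B$ is at most $1/2$. This proves the first claim. The case $m=1$ and (3.1) give (3.4). □

*Proof of Theorem 3.1.* Lemma 3.2 gives the joint convergence of the finite-dimensional laws and of the covariances. It remains to prove asymptotic equicontinuity. We may take $w\in\mathcal W_1$, and we omit it from the notation.

Let $\mathcal P$ be the partition of Lemma 3.5 for $\vartheta=1$ and $L^*=L$. Let $\mathcal Q$ be the partition of $(0,1]$ into $k$ equal intervals. As in (3.1), every $Q\in\mathcal Q$ satisfies

$$D_L(Q)\le R:=2\max_{J\in\mathcal P}D_L(J)+\sum_{J\in\mathcal P,\ |J|\le1/k}|S_L(J)|.$$

Hence $\sup_{|J|\le1/k}|S_L(J)|\le2\max_Q|S_L(Q)|+4R$. Take $q=2/c_0$. Lemma 3.4, with the second choice of $\tau_L$, gives

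$$ER/\sqrt L\le Cm^{-c_0/2}+Cm\,j_L^{1-b/2}+m\,\psi(1/k),$$

where $\psi$ is the function of Lemma 5.2. By Lemma 3.2 and boundedness of second moments,

$$\lim_{L\to\infty}E\max_Q|S_L(Q)|/\sqrt L\le C\Big(\sum_Q\sigma(Q)^q\Big)^{1/q}.$$

By (3.3), the $i$-th largest $\sigma(Q)$ is at most $\min(Ci^{-c_0},\psi(1/k))$. So the last sum tends to zero as $k\to\infty$. Letting $L$, then $k$, then $m$ tend to infinity yields

$$\lim_{k\to\infty}\limsup_{L\to\infty}L^{-1/2}E\sup_{|J|\le1/k}|S_L(J)|=0.$$

The binary expansion extends this to all sample sizes. □

### 3.2. Singular weights

We replace $(H_2)$ and $(H_3)$ by the following conditions.

- $(H_2')$ The weight $w$ is nonnegative and nonincreasing, and $\mathbb P(w(Y_0)>t)=O(t^{-p})$ for some $p>2$.
- $(H_3')$ $\eta_k=O(k^{-a})$ for some $a>p/(p-2)$.

**Theorem 3.6.** *Under $(H_1)$, $(H_2')$ and $(H_3')$, the conclusions of Theorem 3.1 hold.*

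*Proof.* Write $w=w\wedge T+\int_T^\infty1_{\{w>t\}}\,dt$. Theorem 3.1 applies to $w\wedge T$. For large $t$, the indicator belongs to $\mathcal W_\mu$ with $\mu=Ct^{-p}$. By (3.4) and Lemma 3.7 below,

$$\sup_nE\sup_x\big|\mathbb G_n^w(x)-\mathbb G_n^{w\wedge T}(x)\big|\le C\int_T^\infty t^{-p\gamma(1-\vartheta)/2}\,dt.$$

Since $p(1-1/a)>2$, we can choose $\gamma<1-1/a$ and $\vartheta>0$ so that the integral converges. It then tends to zero as $T\to\infty$. The bound on $\sigma$ in Lemma 3.7 gives the same approximation in quadratic mean at each $x$, which identifies the covariance. □

**Lemma 3.7.** *Assume $(H_1)$ and $\eta_k=O(k^{-a})$ with $a>1$. Then $\varepsilon(\mu)\le C\mu^{\gamma/2}$ for every $0<\gamma<1-1/a$.*

*Proof.* By Lemma 3.3,

$$\tau(J)\le\mu+C\sum_L\min\big(L^{(1-a)/2},\mu\sqrt L\big)\le C\mu^{1-1/a}.$$

To treat $\sigma$, let $\pi_L(u)=\sup_{f\in\mathcal M}\mathbb P(|S_L(f)|>u)$. We claim that for $q=1,2,4,\dots$,

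$$\pi_L(u)\le C_q\,j_L^{C_q}\big[(L/u^2)^q+Lu^{-1-a}\big].\tag{3.5}$$

For $q=1$ this follows from Lemma 5.2, and for $u<4$ it is trivial.

By (2.3), on the $v^2/(16\ell)$-neighbourhood of $\{|S_\ell(f)|>v\}$ one of $|S_\ell(f^{\pm\delta})|$ exceeds $v/2$, where $\delta=v/(4\ell)$. Put $v=u/(4j_L)$. For $u\ge4$, (2.8) and (2.6) give

$$\pi_L(u)\le C\sum_{v\le\ell\le L}\frac L\ell\Big[\pi_\ell(v/2)^2+\frac{\ell^{2-a}}{v^2}\Big].$$

If $\pi\le1\wedge(x+y)$, then $\pi^2\le4x^2+2y$. Inserting (3.5) for $q$ therefore yields (3.5) for $2q$.

Now let $f=1_J\otimes w$ with $w\in\mathcal W_\mu$. It is a difference of two members of $\mathcal M$, and $E|S_L(f)|\le2L\mu$. Suppose $L\le\mu^{-2/a}$ and split the second moment at $u_0=\mu^{\gamma-1}$. By (3.5),

$$\frac{ES_L(f)^2}L\le2u_0\mu+C_qj_L^{C_q}\big[(L/u_0^2)^{q-1}+u_0^{1-a}\big]\le C\mu^\gamma$$

for large $q$. Here we used $1-\gamma>1/a$, which gives $L/u_0^2\le\mu^c$ and $(1-\gamma)(a-1)>\gamma$. Thus $\Gamma_L(f)\le C\mu^\gamma$ for these lengths.

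For larger $L$, Lemma 5.1 with $s^2=CL$ and $M\asymp L$ gives $\Gamma_L(f)\le Cj_L^2L^{(1-a)/2}$. By (2.7), $\sigma(J)^2\le C\mu^\gamma\ln^2(2/\mu)$. Starting from a slightly larger $\gamma$ removes the logarithm. □

The first part of the next result concerns the relative error version of the model-checking process of [12].

**Corollary 3.8.** *Assume $(H_1)$, $\mathbb P(Y_0\le y)=O(y^{2p})$ as $y\to0$ with $p>2$, and $(H_3')$.*

*(i) If $r$ is continuous and of bounded variation, then $n^{-1/2}\sum_{t\le n}(Y_t^{-1}-r(X_t)Y_t^{-2})1_{\{X_t\le x\}}$ converges in law in $\ell^\infty(\mathbb R)$ to a centered Gaussian process.*

*(ii) Let $g_l(x)=E(Y^{-l}\mid X=x)f_X(x)$, $l=1,2$, be continuous near a compact set $\mathcal S$, with $g_2>0$ on $\mathcal S$. If $h_n\to0$ and $\inf_n nh_n^2>0$, then $\sup_{\mathcal S}|\widehat r-r|\to0$ in probability.*

*Proof.* The process in (i) equals $\mathbb G_{n,1}(x)-r(x)\mathbb G_{n,2}(x)+\int_{-\infty}^x\mathbb G_{n,2}\,dr$, so Theorem 3.6 applies. For (ii), the integral in (2.2) tends to zero in probability, uniformly in $x$, and $E\widehat r_l\to g_l$ uniformly on $\mathcal S$. □

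## 4. Sharpness study

**Theorem 4.1.** *(i) There is a causal Bernoulli shift satisfying $(H_1)$, with $\eta_k=O(k^{-1}(\ln k)^{-2})$, for which $\mathbb G_n^w(0)$ is not tight when $w\equiv1$.*

*(ii) For each $p>2$ there is a Markov chain satisfying $(H_1)$ and $(H_2')$ with $w(y)=y^{-2}$, and with $\eta_k=O(k^{-p/(p-2)})$, for which $\sup_x|\mathbb G_n^w(x)|$ is not tight.*

*Proof.* (i) Let $\xi_t$ be fair signs and $U_t$ uniform variables on $(0,1)$, all independent. For $i\ge1$ put

$$\alpha_i=\frac{3^{-i/2}}{4i},\qquad x_i=\sum_{k\ge i}\alpha_k,\qquad A_i=(x_{i+1},x_i].$$

Let $A_0=(x_1,1)$ and $\alpha_0=|A_0|$. Define

$$\zeta_{i,t}=\mathrm{sign}(\xi_t+\dots+\xi_{t-3^i+1}),\qquad X_t=U_t\zeta_{i,t}\ \text{ if }U_t\in A_i,\qquad Y_t=2+X_t.$$

Then $X_t$ is uniform on $(-1,1)$.

Given $k$, let $i$ be the least index with $3^i>k$. The variable $X_t1_{\{U_t>x_i\}}$ uses only innovations after time $t-k$, and it is within $x_i^2$ of $X_t$ in $L^1$. Making this replacement inside $G$ in (2.1) gives $\eta_k\le Cx_i^2=O(k^{-1}(\ln k)^{-2})$.

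Let $T_n=\sum_{t\le n}\mathrm{sign}X_t=-2\sqrt n\,\mathbb G_n^w(0)$ and $H_n=\sum_{3\le3^i\le n}1/i$, so that $H_n\to\infty$. Given $(\xi_t)$, the variable $T_n$ has variance at most $n$ and mean $\sum_i\alpha_i\sum_t\zeta_{i,t}$. Since $\|\sum_t\zeta_{i,t}\|_2\le\min(n,\sqrt{2n3^i})$, we get

$$\|T_n\|_2\le C\sqrt nH_n.$$

Let $N_n=\sum_{-n<s\le n}\xi_s$. Each $E\zeta_{i,t}N_n$ is nonnegative. For $3^i\le n$ it equals $E|\xi_1+\dots+\xi_{3^i}|\ge c3^{i/2}$. Also $\|N_n\|_4\le C\sqrt n$. By Hölder's inequality, for every $M$,

$$cnH_n\le ET_nN_n\le CMn+CnH_n\,\mathbb P(|T_n|>M\sqrt n)^{1/4}.$$

So $\liminf_n\mathbb P(|T_n|>M\sqrt n)$ has a positive lower bound that does not depend on $M$.

(ii) Let $a=p/(p-2)$. We use the stationary chain $(U_t)$ of [7]. From $u\in(0,1)$ it stays at $u$ with probability $1-u^{1/a}$, and otherwise it is redrawn from the density $(1+1/a)u^{1/a}$. Its invariant law is uniform, and its β-mixing coefficients are $O(k^{-a})$; see [7] and [16, Chapter 9].

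Attach an independent fair sign to each run of constant values. Let $X_t$ be $U_t$ times the current sign, and $Y_t=U_t^{1/(2p)}$. Both densities are bounded, and $\mathbb P(Y_0^{-2}>t)=t^{-p}$ for $t\ge1$.

A given window of length $k$ contains no redraw with probability $O(k^{-a})$. Conditioning on $(U_t)$ therefore bounds the covariance in (2.1) by $Ck^{-a}\,\mathrm{osc}(F)\|G\|_\infty$. The state space is bounded, so $\mathrm{osc}(F)\le Cu\,Lip\,F$ on it. Hence $\eta_k=O(k^{-a})$.

Given $(U_t)$, the variable $\mathbb G_n^w(1)-2\mathbb G_n^w(0)=n^{-1/2}\sum_t\mathrm{sign}(X_t)U_t^{-1/p}$ is a Rademacher sum over runs. The complete runs are independent and identically distributed, and their length $T$ has finite mean. However,

$$E\big(T^2U^{-2/p}\big)\ge\int_0^1u^{-1/a-2/p}\,du=\infty.$$

By the strong law, the conditional variance tends to infinity almost surely. The Paley–Zygmund inequality for Rademacher sums then excludes tightness. □

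**Comment.** In the first example, (2.1) holds without the term containing $Lip\,F$. The threshold $b>2$ is therefore also exact for the causal θ-dependence coefficients.

## 5. Appendix

We assume $(H_1)$ and $(H_3)$, and write $T_M$ for clipping to $[-M,M]$.

**Lemma 5.1.** *Let $(I,I')$ be a pair of length $L$, and let $U=S_I(f)$, $V=S_{I'}(g)$ with $f,g\in\mathcal M$. Suppose $s^2\ge L\vee\sup_{h\in\mathcal M}ES_L(h)^2$ and $M=2^ks$, $k\in\mathbb N$. Then*

$$|Cov(T_MU,T_MV)|\le C(k+1)^2s^2\sqrt{e_L}.$$

*Proof.* By the Cauchy–Schwarz inequality we may assume $e_L\le1/16$. Put $\phi_s(t)=t_+\wedge s$, and $\phi_u(t)=(t-u/2)_+\wedge(u/2)$ for $u=2s,4s,\dots,M$. Then $T_Mt=\sum_u(\phi_u(t)-\phi_u(-t))$. By symmetry it suffices to bound $Cov(\phi_u(\pm U),\phi_v(\pm V))$ for $v\le u$. Since (2.3) is two-sided, the signs play no role, and we take them positive.

Let $\alpha=v\sqrt{e_L}$ and $\beta=u\sqrt{e_L}$, and set

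$$U^\pm=S_I(f^{\pm\alpha/L})\pm\alpha,\qquad V^\pm=S_{I'}(g^{\pm\beta/L})\pm\beta.$$

These variables bracket $U$ and $V$, with $E|U^\pm-U|=\alpha$ and $E|V^\pm-V|=\beta$. As $\alpha\le u/4$, we have $E\phi_u(U^+)\le s^2/u$. Likewise $E\phi_v(V)\le s^2/v$. By monotonicity and (2.5),

$$\begin{aligned}E\phi_u(U)\phi_v(V)&\le E\phi_u(U^+)\,E\phi_v(V^+)+Le_L\Big(\frac v\alpha+\frac u\beta\Big)\\&\le E\phi_u(U)\,E\phi_v(V)+\frac{\beta s^2}u+\frac{\alpha s^2}v+2L\sqrt{e_L}.\end{aligned}$$

So the covariance is at most $4s^2\sqrt{e_L}$. Using $U^-,V^-$ gives the same lower bound. □

**Lemma 5.2.** *For $f,g\in\mathcal M$ and every pair of length $L$,*

$$ES_L(f)^2\le CL,\qquad|ES_I(f)S_{I'}(g)|\le CLj_L^{-1-c}.$$

*Hence there is a bounded nondecreasing function $\psi$, with $\psi(0+)=0$, such that $\|S_n(f)\|_2\le\psi(P|f|)\sqrt n$ whenever $f$ is a difference of two members of $\mathcal M$.*

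*Proof.* Let $A_L=1\vee\max_{\ell\le L}\sup_{f\in\mathcal M}ES_\ell(f)^2/\ell$. Put $s^2=A_LL$, $j=j_L$, $U=S_I(f)$ and $V=S_{I'}(g)$. We shall prove

$$|EUV|\le Cs^2j^{-1-c}.\tag{5.1}$$

Then (2.7) gives $A_L\le3+C\sum_{\ell<L}A_\ell j_\ell^{-1-c}$, so $A_L$ is bounded by the discrete Gronwall inequality. The last assertion follows from (2.7) by dominated convergence.

We may assume that $L$ is large. Choose $M=2^ks$ with $j^5\le2^k<2j^5$. Lemma 5.1 and $|ET_MU|,|ET_MV|\le s^2/M$ give

$$|E\,T_MU\,T_MV|\le Cs^2j^{-b/2}\ln^2j.$$

By symmetry, it remains to show that

$$E\big[|UV|;\ |U|>M,\ |V|\le|U|\big]\le Cs^2j^{1-b}\ln j.\tag{5.2}$$

• *A covariance bound involving two time scales.* Let $\mathcal D=\{\pm2^{-i}:0\le i\le\log_2L\}$. Suppose a block $B$ with $|B|\le L$ has $|S_B(f)|=u\ge8$. By (2.3), there is $\delta\in\mathcal D$ with

$$u/8<|B||\delta|\le u/4,\qquad|S_B(f^\delta)|\ge3u/4.\tag{5.3}$$

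Consider any pair $(I_1,I_2)$ of length $\ell\le L$, and $\lambda>0$. Let $\mathcal E_\lambda$ be the event that some block $B\subset I_1$ satisfies

$$|S_B(f)|\ge M/20\quad\text{and}\quad S_B(f)^2\ge\lambda|B|.$$

This event is empty unless $\ell\ge\sqrt L$, in which case $e_\ell\le Cj^{-b}$. Put $F=(1-32\,\mathrm{dist}(\cdot,\mathcal E_\lambda)/\lambda)_+$. Where $F>0$, (5.3) shows that $|S_B(f^\delta)|\ge M/40$ for some $B\subset I_1$ and $\delta\in\mathcal D$. Chebyshev's inequality and a union bound give

$$EF\le Cj^2A_L\ell/M^2\le Cj^{-8}.$$

On the other block, put

$$H=\max_{\delta\in\mathcal D}\ell|\delta|\big(|S_{I_2}(g^\delta)|-\ell|\delta|\big)_+.$$

This function is $\ell$-Lipschitz, and $EH\le\frac14\sum_\delta ES_{I_2}(g^\delta)^2\le jA_L\ell$. By (5.3), $S_{I_2}(g)^2\le16H+64$. Applying (2.5) to $F$ and $(16H+64)\wedge\lambda\ell$, we obtain

$$E\big[1_{\mathcal E_\lambda}\,(S_{I_2}(g)^2\wedge\lambda\ell)\big]\le CA_L\ell j^{-b}.$$

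Let $Q(I_1,I_2)$ be the sum over $\lambda=1,2,4,\dots,L$ of the variables inside this expectation. Then

$$EQ(I_1,I_2)\le CA_L\ell j^{1-b}.\tag{5.4}$$

If $I_1$ contains a block $B$ of length $2^{-i}\ell$ with $|S_B(f)|\ge u\ge M/20$, then $\mathcal E_\lambda$ holds for the $i+1$ powers of two in $(u^2/(2\ell),2^iu^2/\ell]$. These all lie in $[1,L]$. Hence, in that case,

$$Q(I_1,I_2)\ge\tfrac12(i+1)\big(S_{I_2}(g)^2\wedge u^2\big).\tag{5.5}$$

• *Location of a large sum.* Suppose $|U|>M$ and put $u=|U|/20$. Say that a block in $I$ has depth $i$ if its length is $2^{-i}L$. Let $d-1$ be the largest depth at which some block has $|S(f)|\ge2u$. One of its halves, $B$, has depth $d$ and $|S_B(f)|\ge u$. By (5.5),

$$dV^2\le C\,Q(I,I')\quad\text{when }|V|\le|U|.\tag{5.6}$$

The block $B$ and its neighbours in $I$ contribute at most $6u$ to $|U|$. The rest of $I$ is a disjoint union of blocks $B'$, at most three at each depth $i\le d$, where $B'$ is paired with the block $B_i\supset B$ of the same depth. Therefore $\sum_{B'}(|S_{B'}(f)|\wedge u)\ge u$.

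Use the Cauchy–Schwarz inequality with weights $d-i+1$, and then (5.5) with $g=f$. This gives

$$u^2\le C\ln j\sum_{B'}Q(B_i,B').$$

Divide by $d\ge i$, and enlarge the sum to all pairs inside $I$. There are at most $3\cdot2^i$ of depth $i$, so (5.4) yields

$$E\big[U^2/d;\ |U|>M\big]\le C\ln j\sum_{1\le i\le j}\frac{s^2j^{1-b}}i\le Cs^2j^{1-b}\ln^2j.$$

Finally, write $|UV|=(U^2/d)^{1/2}(dV^2)^{1/2}$. The Cauchy–Schwarz inequality, (5.6) and (5.4) give (5.2). Since $b>2$, (5.1) follows. □

**Lemma 5.3.** *Let $F_1,..,F_m$ and $G_1,..,G_m$ be $[-1,1]$-valued functions of the data on the two blocks of a pair of length $L$. Suppose $\sum_i|F_i(z)-F_i(z')|\le\Lambda\|z-z'\|_1$, and likewise for the $G_i$. Then*

$$\frac1m\sum_i|Cov(F_i,G_i)|\le Cm^{-1/3}\Lambda e_L.$$

*Proof.* After changing signs, all these covariances are nonnegative. Let $\rho=m^{-1/3}$. For signs $\epsilon_i$, put

$$\Pi_F=\prod_i\big(1+\mathrm i\epsilon_i\sqrt{\rho/m}\,F_i\big),\qquad\Pi_G=\prod_i\big(1-\mathrm i\epsilon_i\sqrt{\rho/m}\,G_i\big).$$

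Both products are bounded by 2 and are $2\Lambda\sqrt{\rho/m}$-Lipschitz. Apply (2.5) to their real and imaginary parts, and average over all choices of signs. This gives

$$\Big|\sum_{A\ne\emptyset}(\rho/m)^{|A|}\,Cov\Big(\prod_{i\in A}F_i,\prod_{i\in A}G_i\Big)\Big|\le C\sqrt{\rho/m}\,\Lambda e_L.$$

Each covariance here is at most $2\Lambda e_L$ in modulus, so the terms with $|A|\ge2$ total at most $2\rho^2\Lambda e_L$. Dividing by $\rho$ proves the claim. □

**Lemma 5.4.** *Any $m$ disjoint intervals satisfy $\sum_i\sigma(J_i)\le Cm^{1-c}$.*

*Proof.* Fix a pair of length $L$ and weights $w_i\in\mathcal W$. Put $f_i=1_{J_i}\otimes w_i$, $U_i=S_I(f_i)$ and $V_i=S_{I'}(f_i)$. It suffices to prove

$$\frac1m\sum_i|EU_iV_i|\le CLm^{-c}.\tag{5.7}$$

Indeed, (2.7) and Lemma 5.2 then bound the average of $\sigma(J_i)^2$ by $3/m+C\sum_L\min(m^{-c},j_L^{-1-c})$, which decays as a power of $m$.

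Let $N=\lceil m^{1/30}\rceil$ and $M=N^4\sqrt L$.

• *Study of the clipped sums.* Replace $f_i$ by $1_{J_i}^\delta\otimes w_i^\delta$, with $\delta=m^{-1/6}L^{-1/2}$. By (2.4), this changes $Cov(T_MU_i,T_MV_i)$ by at most $CML\delta$. After division by $M$, Lemma 5.3 applies to the new clipped sums with $\Lambda=2/(M\delta)$. Also $|ET_MU_i|,|ET_MV_i|\le CL/M$. Hence

$$\frac1m\sum_i|E\,T_MU_i\,T_MV_i|\le CM\sqrt L\,m^{-1/6}+\frac{CL^2}{M^2}\le\frac{CL}N.\tag{5.8}$$

• *Study of the large values.* Divide the indices into at most $2m/N$ groups of size at most $N$. Fix a group and $u>0$. Let $\nu_I$ count the indices in the group with $|S_I(f_i)|>u$. We claim that

$$\mathbb P(\nu_I\ge k,\ \nu_{I'}\ge k)\le\frac{CN^4L^2}{u^4}+\frac{CLe_L}{ku^2}.\tag{5.9}$$

At a configuration with $\nu_I\ge k$, choose $k$ indices and signs $\epsilon_i$ so that $f=\sum\epsilon_if_i$ has $S_I(f)>ku$. Put $\delta=u/(72L)$. Let $\chi:\mathbb R\to[0,1]$ be $1/\delta$-Lipschitz, equal to 1 within distance $\delta$ of the endpoints of the chosen intervals, and equal to 0 beyond distance $2\delta$. Define

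$$g=\sum\epsilon_i\,1_{J_i}^\delta\otimes w_i^{\epsilon_i\delta}+2\chi\otimes1.$$

By (2.4), $g\ge f$, $P(g-f)\le18k\delta$ and $Lip\,g\le4/\delta$. Thus $S_I(g)\ge ku/2$ at every configuration within distance $d=ku\delta/16$ of the given one.

Let $\mathcal N$ be the $2\delta$-neighbourhood of all endpoints in the group, so that $|\mathcal N|\le8N\delta$. Integrating by parts in the term with $\chi$, we find

$$|S_I(g)|\le\sum_{i,\pm}\big|S_I(1_{J_i}^\delta\otimes w_i^{\pm\delta})\big|+\frac2\delta\int_{\mathcal N}\big|S_I(1_{(-\infty,x]}\otimes1)\big|\,dx,$$

where $i$ runs over the whole group. The right side does not depend on the choices made, and its quadratic mean norm is at most $CN\sqrt L$ by Lemma 5.2. So the $d$-neighbourhood of $\{\nu_I\ge k\}$ has probability at most $CN^2L/u^2$. Now (2.6) proves (5.9).

Put $\zeta_i=|U_i|\wedge|V_i|$. Sum (5.9) over $k\le N$, multiply by $4u^2$, and sum over the levels $u=2^tN^3\sqrt L\le L$, $t\ge0$. For each group this gives

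$$\sum_iE\big[\zeta_i^2;\ \zeta_i>N^3\sqrt L\big]\le CL/N+CL\,j_Le_L\ln(2N)\le CL\ln(2N).$$

Distinguishing whether $\zeta_i$ is smaller than $N^{-1/2}(|U_i|\vee|V_i|)$, we have

$$|U_iV_i-T_MU_i\,T_MV_i|\le N^{-1/2}(U_i^2+V_i^2)+N^{1/2}\zeta_i^2\,1\{\zeta_i>N^3\sqrt L\}.$$

The expectation of the right side, averaged over all $m$ indices, is at most $CLN^{-1/2}\ln(2N)$. Together with (5.8), this proves (5.7). □
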